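\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\fam}[1]{\mathscr{#1}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\CU}{\mathsf{C}_{\mathrm{USI}}}
\newcommand{\CF}{\mathsf{C}_{\mathrm{FSI}}}

\begin{document}
\sloppy
\title{Pliable Private Information Retrieval With Unidentified Side Information: Nonlinear Schemes and Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
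\maketitle

\begin{abstract}
In pliable private information retrieval with unidentified side information (PPIR-USI), a user holds $k_i$ of the $\mu_i$ messages of each class $i$ and wants any new message from one class. The numbers $k_i$ are public, but the desired class and the side information set must stay private. Obead, Lin, and Rosnes determined the best rate of \emph{linear} schemes with \emph{one} server. We determine the capacity over all one-round schemes, for any number of replicated servers and any collusion pattern. Here, ``unidentified'' means that the queries do not depend on which messages the user holds; with one server this already follows from privacy. If any $T$ of $N$ servers may collude, the capacity is $[\sum_i\rho_i(T/N)^{i-1}]^{-1}$, where the numbers $\rho_i=\min\{k_i+1,\mu_i-k_i\}$ are in nonincreasing order. The converse allows a vanishing error probability and lets the choice of the decoded message depend on the data. When several messages are wanted from each of several classes, we find the capacity if there is one server, one desired class, or at least half of the classes are desired, and to within a factor $1-1/e$ otherwise. For one desired message and $k_i<\mu_i$, we also decide exactly when identifying the side information increases the capacity.
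\end{abstract}

\begin{IEEEkeywords}
Capacity, colluding servers, nonlinear codes, pliable index coding, private information retrieval, side information.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A subscriber to a content service often has no particular item in mind. She wants something of a certain type that she has not seen before. The type reveals her interests and the items she has seen reveal her history, so she may wish to hide both from the servers that deliver the content.

Private information retrieval (PIR) \cite{CGKS} hides the index of one specified message. Its capacity is known for noncolluding servers \cite{SJ17}, for $T$ colluding servers \cite{SJ18}, for arbitrary collusion patterns \cite{YLK}, and with private side information \cite{KGHES,CWJ}. Obead and Kliewer \cite{OK} introduced pliable PIR (PPIR), in which the messages form $\Gamma$ classes and any message of the desired class is acceptable. They found its capacity for noncolluding servers and no side information.

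Side information was added by Obead, Lin, and Rosnes \cite{OLR}. Their user holds $k_i$ of the $\mu_i>k_i$ messages of class $i$, cannot locate them in the database, and needs a \emph{new} message. For this problem, PPIR with unidentified side information (PPIR-USI), their main theorem states that the best rate of a linear single-server scheme is
\begin{equation}
\Bigl[\sum_{i=1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}\Bigr]^{-1}.
\label{eq:old}
\end{equation}
With one class and one server, the problem is oblivious pliable index coding \cite{BF}, for which Liu and Tuninetti \cite{LT} proved a converse that covers nonlinear codes. Rayer, Rajput, and Rajan \cite{RRR} later gave single-server schemes that can exceed \eqref{eq:old} when part of the side information is identifiable, but these are only required to hide the class. As far as we know, no tight converse was available for nonlinear PPIR-USI with several classes, and the multi-server problem had not been solved even for linear schemes.

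This leaves three questions. Can nonlinear schemes beat \eqref{eq:old}? How much do additional servers help? What does the user lose by being unable to identify her side information? Theorem~\ref{thm:main} answers the first two. It gives the capacity of one-round PPIR-USI from replicated servers under every collusion pattern, and it extends to demands for several messages. For more than one server, we model unidentified side information by requiring the queries to be independent of the side information set. Theorem~\ref{thm:fsi} addresses the third question for one desired message and $k_i<\mu_i$, by determining exactly when this requirement lowers the capacity.

Our optimal download cost for one desired class has the same form as that of semantic PIR \cite{VBU,NAU}, where the messages have unequal lengths. Accordingly, our scheme combines known components, and the main contribution is the converse. It uses a combinatorial fact due to Liu and Tuninetti \cite{LT} and the recursion of Sun and Jafar \cite{SJ17,SJ18}, with fractional covers as in \cite{YLK}. These do not combine directly. First, single-class bounds cannot simply be added, since decoding in one class may use side information from the others. Second, the recursion conditions on a fixed set of messages. Here the useful set depends on the queries to \emph{all} servers, so conditioning on it can destroy the independence between the demand and the view of a colluding set. We overcome both difficulties by running the recursion on the \emph{largest} conditional entropy of the answers over a family of conditioning sets (Definition~\ref{def:residual}).

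\subsection{Notation}

We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. Fixed sets are calligraphic, families of sets are in script, and random sets are capital Roman letters. For an index set $\set{B}$, $\W^{\set{B}}$ lists the messages $\W^{(m)}$, $m\in\set{B}$, in increasing order of $m$. Similarly, $Q_{\set{T}}=(Q_n)_{n\in\set{T}}$. Entropy $\HH$ and mutual information $\II$ are in $q$-ary units, where $q$ is the size of the field $\F_q$.

\section{Definitions and Problem Statement}
\label{sec:model}

\subsection{System Model}

Each of $N\geq1$ servers stores the same $f$ messages $\W=(\W^{(1)},\ldots,\W^{(f)})$, which are independent and uniform on $\F_q^{\LL}$. The set $[f]$ is partitioned into nonempty classes $\set{M}_i=\{\theta_{i,1},\ldots,\theta_{i,\mu_i}\}$, $i\in[\Gamma]$.

A \emph{collusion pattern} is a family $\fam{T}$ of nonempty subsets of $[N]$ whose union is $[N]$. The servers in any $\set{T}\in\fam{T}$ may pool their queries. As in \cite{YLK}, the pattern will matter only through its fractional covering number
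\begin{equation}
\tau=\min\Bigl\{\sum_{\set{T}\in\fam{T}}x_{\set{T}}:\ x\geq0,\ \sum_{\set{T}\ni n}x_{\set{T}}\geq1\ \ \forall n\Bigr\}.
\label{eq:tau}
\end{equation}
If $\fam{T}$ consists of all $T$-subsets, then $\tau=N/T$. In general $\tau\geq1$, with equality if and only if $[N]\in\fam{T}$.

\subsection{Problem Statement}

Fix public integers $0\leq k_i\leq\mu_i$ with $\kappa=\sum_ik_i<f$, and let
\[
\fam{S}=\{\set{S}\subseteq[f]:|\set{S}\cap\set{M}_i|=k_i\ \ \forall i\in[\Gamma]\}.
\]
The user holds $\W^S$, where $S$ is uniform on $\fam{S}$. Her demand $V$ is a uniform $\nu$-subset of $[\Gamma]$, independent of $S$. From each class $i\in V$ she wants $\lambda\geq1$ new messages, or all that remain if there are fewer. Thus she wants $\lambda_i=\min\{\lambda,\mu_i-k_i\}$ of them. We put
\begin{equation}
\rho_i=\min\{k_i+\lambda,\ \mu_i-k_i\}
\label{eq:rho}
\end{equation}
and number the classes so that $\rho_1\geq\rho_2\geq\cdots\geq\rho_\Gamma$.

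A protocol has one round. The user sends a query $Q_n$ from a finite set to server $n$, where $(V,S,Q_{[N]})$ is independent of $\W$. The server returns $A_n=a_n(Q_n,\W)$, a string of $\ell_n(Q_n)$ symbols of $\F_q$. The functions $a_n$ are arbitrary.

The decoder is a function of $(V,S,Q_{[N]},A_{[N]},\W^S)$. On every input it returns, for each $i\in V$, a set of $\lambda_i$ indices in $\set{M}_i\setminus S$ and estimates of these messages. The indices may depend on the data, as in very pliable index coding \cite{OV}. We let $\epsilon$ be the probability that some estimate is wrong, maximized over the values of $(V,S)$. The recovery constraint of \cite{OLR} also gives $S$ to the decoder; Remark~\ref{rem:oblivious} explains how this is realized.

A PPIR-USI protocol must satisfy
\begin{align}
&\text{[Privacy]} && \II(V,S;Q_{\set{T}},A_{\set{T}},\W)=0\quad\forall\,\set{T}\in\fam{T},\label{eq:privacy}\\
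&\text{[USI]} && \II(S;Q_{[N]}\mid V)=0.\label{eq:usi}
\end{align}
Condition \eqref{eq:usi} says that the queries are built from the demand, the public parameters, and private randomness, but not from the indices or labels of the messages the user holds. If $\tau=1$, and in particular if $N=1$, it follows from \eqref{eq:privacy}. For $\tau>1$ it is a separate assumption. If it is dropped, we call the side information \emph{fully identifiable} (PPIR-FSI).

\begin{definition}[Rate and Capacity]
The download cost of a protocol is $\DD=\sum_n\E[\ell_n(Q_n)]$, and its rate is $\nu\lambda\LL/\DD$. The capacity $\CU$ is the supremum of the limiting rates of sequences of PPIR-USI protocols with $\LL\to\infty$ and $\epsilon\to0$. The capacity $\CF$ is defined in the same way without \eqref{eq:usi}.
\end{definition}

We keep the numerator $\nu\lambda\LL$ even if some $\lambda_i<\lambda$. The main theorem of \cite{OLR} concerns $N=\nu=\lambda=1$, $k_i<\mu_i$, $\epsilon=0$, and linear answers.

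\section{Main Results}
\label{sec:results}

Define
\begin{equation}
\Delta=\sum_{i=1}^{\Gamma}\rho_i\,\tau^{1-\lceil i/\nu\rceil}.
\label{eq:Delta}
\end{equation}

\begin{theorem}
\label{thm:main}
Consider one-round PPIR-USI from $N\geq1$ replicated servers, with any collusion pattern and over any $\F_q$.
\begin{enumerate}
\item Every protocol satisfying \eqref{eq:privacy} and \eqref{eq:usi} has
\begin{align}
\DD&\geq\sum_{n=1}^N\HH(A_n\mid Q_n)\nonumber\\
&\geq\bigl(\Delta-\epsilon f|\fam{S}|\bigr)\LL-\Gamma(2f+1).
\label{eq:finite}
\end{align}
Hence $\CU\leq\nu\lambda/\Delta$.
\item If $\nu=1$, or $\nu\geq\Gamma/2$, or $\tau=1$, then
\begin{equation}
\CU=\nu\lambda/\Delta,
\label{eq:capacity}
\end{equation}
and a zero-error linear scheme attains this rate.
\item In all other cases, $\CU\geq(1-1/e)\,\nu\lambda/\Delta$.
\end{enumerate}
In particular, if $\nu=\lambda=1$ and any $T$ servers may collude, then
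\[
\CU=\biggl[\sum_{i=1}^{\Gamma}\Bigl(\frac{T}{N}\Bigr)^{i-1}\min\{k_i+1,\mu_i-k_i\}\biggr]^{-1},
\]
with the minima in nonincreasing order.
\end{theorem}

Part~1 is proved in Section~\ref{sec:converse}, and Parts~2 and~3 in Section~\ref{sec:achievability}. For one server, \eqref{eq:usi} is no restriction, and we obtain the following.

\begin{corollary}
\label{cor:single}
For $N=1$ and all $\nu$, $\lambda$, and $k_i\leq\mu_i$,
\[
\CU=\CF=\frac{\nu\lambda}{\sum_{i=1}^{\Gamma}\min\{k_i+\lambda,\mu_i-k_i\}}.
\]
\end{corollary}

\begin{remark}
Suppose that $\epsilon=0$ and that the decoded indices depend only on $(V,S,Q_{[N]})$. Apply the same queries to $b$ independent blocks of data and let $b\to\infty$ in \eqref{eq:finite}. This gives $\sum_n\HH(A_n\mid Q_n)\geq\Delta\LL$ for every $\LL$. So in the zero-error model of \cite{OLR}, nonlinear schemes do not beat \eqref{eq:old} at any message length. Randomized servers are covered too, since an independent random seed can be appended to all queries.
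\end{remark}

\begin{remark}
Corollary~\ref{cor:single} settles three further points from \cite{OLR}.
\begin{itemize}
\item The multi-message rate of \cite[Rem.~4]{OLR} is optimal.
\item If $\nu=\lambda=1$ and all $k_i<\mu_i$, then $\CF\leq1/\Gamma$. The rate $1/(\Gamma-\eta+1)$ conjectured in \cite[Rem.~2]{OLR} for $\eta$ identifiable classes is therefore impossible under \eqref{eq:privacy} when $\eta\geq2$. This does not apply to schemes that hide only the class, such as those of \cite{RRR}.
\item Let $\nu=\lambda=1$ and let $\eta<\Gamma$ classes have $k_i=\mu_i$. This is the mixed case of \cite[Rem.~3]{OLR}, and its capacity is $1/\sum_i\rho_i$. The lower bound $1/(f-\kappa)$ conjectured there holds. The conjectured upper bound $1/(\Gamma-\eta+1)$ holds unless $\rho_1=1$, in which case the capacity is $1/(\Gamma-\eta)$.
\end{itemize}
\end{remark}

\begin{remark}
For $\nu=\lambda=1$, $k_i=0$, and no collusion, \eqref{eq:capacity} is the PPIR capacity of \cite{OK}. For $\nu=1$, $k_i=0$, and $\lambda\geq\max_i\mu_i$, the user wants a whole class, and $\Delta\LL$ is the download cost of semantic PIR \cite{VBU,NAU}. The range not covered by Part~2 contains, for $\mu_i=1$ and $k_i=0$, multi-message PIR with fewer than half of the messages desired \cite{BU}. We do not determine the exact capacity in that range.
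\end{remark}

With several servers, identification can help. Write $\psi(K)=\sum_{t=0}^{K-1}\tau^{-t}$ and $\rho=\sum_i\rho_i$.

\begin{theorem}
\label{thm:fsi}
Let $\nu=\lambda=1$ and $k_i<\mu_i$ for all $i$. Then
\begin{equation}
1/\psi(\rho)\leq\CF\leq1/\psi(\Gamma),
\label{eq:fsi}
\end{equation}
and $\CF>\CU$ if and only if $\tau>1$ and $\rho_1\geq2$. For $N\geq2$ noncolluding servers and $\delta=\max_ik_i/\mu_i$, we also have
\begin{equation}
\CF\geq1/\bigl(\psi(\Gamma)+2\delta\rho\bigr).
\label{eq:fsi2}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fsi}. To see the size of the gap, take $N\geq2$ noncolluding servers, $k_i=k$ for all $i$, and let all $\mu_i\to\infty$. Then $\CF$ tends to the PPIR capacity $1/\psi(\Gamma)$, whereas $\CU$ is smaller than this by the factor $k+1$.

\section{Converse Proof of Theorem~\ref{thm:main}}
\label{sec:converse}

A user who has decoded new messages can run the decoder of another user whose side information she now holds. Our first lemma bounds the number of messages from which this process reaches a whole class. It is a reformulation of the combinatorial core of \cite{LT}, and a complete proof is in Appendix~\ref{app:gen}.

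\begin{lemma}
\label{lem:gen}
Let $|\set{M}|=\mu$, $k\geq0$, $\lambda\geq1$, and $k+\lambda\leq\mu$. Assign to each $k$-subset $\set{U}\subseteq\set{M}$ a $\lambda$-subset $\set{D}(\set{U})\subseteq\set{M}\setminus\set{U}$. Call $\set{F}\subseteq\set{M}$ \emph{closed} if $\set{D}(\set{U})\subseteq\set{F}$ for every $k$-subset $\set{U}\subseteq\set{F}$. Then there is a set $\set{G}\subseteq\set{M}$ of size $\max\{k,\mu-k-\lambda\}$ that lies in no closed set other than $\set{M}$.
\end{lemma}

It is important that $|\set{G}|\geq k$. The set $\set{G}$ is then large enough to serve as this class's share of the side information when another class is decoded. This suggests the following definition.

\begin{definition}[Residual Entropy]
\label{def:residual}
For $i\in[\Gamma+1]$, let $\fam{B}_i$ be the family of all $\set{B}\subseteq[f]$ such that
\[
\set{M}_h\subseteq\set{B}\ \text{ for }h<i,\qquad|\set{B}\cap\set{M}_h|\geq k_h\ \text{ for all }h.
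\]
For $\set{T}\subseteq[N]$ and fixed query values $z_{\set{T}}$, let
\begin{equation}
g_i(z_{\set{T}})=\sup_B\ \HH\bigl((a_n(z_n,\W))_{n\in\set{T}}\bigm|B,\W^B\bigr).
\label{eq:g}
\end{equation}
The supremum is over all $\fam{B}_i$-valued random sets $B$, with any conditional distribution given $\W$. For a demand $\set{V}$, let
\[
\Phi_i(\set{V})=\E\bigl[g_i(Q_{[N]})\bigm|V=\set{V}\bigr].
\]
\end{definition}

Because of the supremum, $g_i(z_{\set{T}})$ depends neither on the demand nor on the queries outside $\set{T}$. Also $\Phi_{\Gamma+1}=0$, since $\fam{B}_{\Gamma+1}=\{[f]\}$. The next lemma shows that a desired class $i$ accounts for about $\rho_i\LL$ symbols of residual entropy.

\begin{lemma}
\label{lem:peel}
Let $\xi_i=\epsilon|\fam{S}|\mu_i\LL+2f+1$. Under \eqref{eq:usi}, for every demand $\set{V}$ and every $i\in\set{V}$,
\[
\Phi_i(\set{V})\geq\Phi_{i+1}(\set{V})+\rho_i\LL-\xi_i.
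\]
\end{lemma}

\begin{IEEEproof}
If $\rho_i=0$, then $k_i=\mu_i$ and $\fam{B}_i=\fam{B}_{i+1}$, so there is nothing to prove. Assume $\rho_i\geq1$. Fix query values $z=z_{[N]}$ and put $A=(a_n(z_n,\W))_{n\in[N]}$. For $\set{S}\in\fam{S}$, let $\mathsf{Dec}_{\set{S}}$ denote the decoder run on $(\set{V},\set{S},z,A,\W^{\set{S}})$. Let $p(z)$ be the probability that at least one of these $|\fam{S}|$ decoders errs.

Take any $\fam{B}_{i+1}$-valued random set $B$. We first turn it into a $\fam{B}_i$-valued random set $B'$. Let $S'$ consist of the $k_h$ smallest elements of $B\cap\set{M}_h$ for each $h\neq i$. For every $k_i$-subset $\set{U}\subseteq\set{M}_i$ we have $S'\cup\set{U}\in\fam{S}$. Let $\set{D}(\set{U})$ be the set of indices in class $i$ returned by $\mathsf{Dec}_{S'\cup\set{U}}$. For each value of $(B,\W)$, Lemma~\ref{lem:gen} with parameters $(\mu_i,k_i,\lambda_i)$ applies to this assignment. Choose by a fixed rule a set $G\subseteq\set{M}_i$ as in that lemma. Then
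\[
|G|=\max\{k_i,\mu_i-k_i-\lambda_i\}=\mu_i-\rho_i\geq k_i.
\]
Put $B'=(B\setminus\set{M}_i)\cup G$. We have
\begin{equation}
B'\in\fam{B}_i,\quad B=B'\cup\set{M}_i,\quad|B|-|B'|=\rho_i,
\label{eq:Bprime}
\end{equation}
and $\HH(B')\leq f\log_q2\leq f$. Since $B$ is a function of $B'$ and contains it,
\begin{align}
\HH(A\mid B',\W^{B'})={}&\HH(A\mid B',\W^B)\nonumber\\
&+\HH(\W^B\mid B',\W^{B'})\nonumber\\
&-\HH(\W^B\mid A,B',\W^{B'}).
\label{eq:three}
\end{align}
We bound these three terms in turn.

For the first term,
\[
\HH(A\mid B',\W^B)\geq\HH(A\mid B,\W^B)-f.
\]

For the second term, $\HH(\W^{B'}\mid B')\leq\LL\,\E|B'|$, while
\begin{align*}
\HH(\W^B\mid B')&=\HH(\W\mid B')-\HH(\W\mid B',\W^B)\\
&\geq(f\LL-f)-(f-\E|B|)\LL.
\end{align*}
Subtracting and using \eqref{eq:Bprime} gives
\[
\HH(\W^B\mid B',\W^{B'})\geq\rho_i\LL-f.
\]

For the third term, consider an observer of $(A,B',\W^{B'})$. She knows $B$, $S'$, $\W^{S'}$, $G=B'\cap\set{M}_i$, and $\W^G$. Whenever she holds the messages of a $k_i$-subset $\set{U}\subseteq\set{M}_i$, she runs $\mathsf{Dec}_{S'\cup\set{U}}$ and keeps the messages of class $i$ that it returns and that she does not yet hold. She stops when no run yields a further index. Suppose that none of the $|\fam{S}|$ decoders errs on the true data. By induction, all her inputs and outputs are then correct. Her final index set in class $i$ is thus closed for the assignment $\set{D}$ and contains $G$, so it equals $\set{M}_i$. Hence she recovers $\W^B$ with probability at least $1-p(z)$. At most $\mu_i\LL$ symbols were unknown to her, so Fano's inequality gives
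\[
\HH(\W^B\mid A,B',\W^{B'})\leq1+p(z)\mu_i\LL.
\]

The left side of \eqref{eq:three} is at most $g_i(z)$. Inserting the three bounds and taking the supremum over $B$, we obtain
\begin{equation}
g_i(z)\geq g_{i+1}(z)+\rho_i\LL-p(z)\mu_i\LL-(2f+1).
\label{eq:pointwise}
\end{equation}
By \eqref{eq:usi}, the law of $Q_{[N]}$ given $V=\set{V}$ is also its law given $(V,S)=(\set{V},\set{S})$, for every $\set{S}$. The union bound therefore gives $\E[p(Q_{[N]})\mid V=\set{V}]\leq|\fam{S}|\epsilon$. Averaging \eqref{eq:pointwise} completes the proof.
\end{IEEEproof}

Privacy lets us change the demand at the cost of a factor $\tau$.

\begin{lemma}
\label{lem:switch}
Under \eqref{eq:privacy}, $\Phi_i(\set{V}')\leq\tau\,\Phi_i(\set{V})$ for all $i$ and all demands $\set{V},\set{V}'$.
\end{lemma}

\begin{IEEEproof}
Let $x$ attain the minimum in \eqref{eq:tau}. Fix $z$ and write $\bar A_n=a_n(z_n,\W)$. For any $Y=(B,\W^B)$, the chain rule gives Shearer's inequality:
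\begin{align*}
\sum_{\set{T}}x_{\set{T}}\HH(\bar A_{\set{T}}\mid Y)
&\geq\sum_{\set{T}}x_{\set{T}}\sum_{n\in\set{T}}\HH(\bar A_n\mid\bar A_{[n-1]},Y)\\
&\geq\HH(\bar A_{[N]}\mid Y).
\end{align*}
Taking suprema, $g_i(z_{[N]})\leq\sum_{\set{T}}x_{\set{T}}g_i(z_{\set{T}})$. Clearly also $g_i(z_{\set{T}})\leq g_i(z_{[N]})$. By \eqref{eq:privacy}, $Q_{\set{T}}$ has the same law under $\set{V}$ and $\set{V}'$. Therefore
\begin{align*}
\Phi_i(\set{V}')&\leq\sum_{\set{T}}x_{\set{T}}\,\E[g_i(Q_{\set{T}})\mid V=\set{V}']\\
&=\sum_{\set{T}}x_{\set{T}}\,\E[g_i(Q_{\set{T}})\mid V=\set{V}]\leq\tau\,\Phi_i(\set{V}),
\end{align*}
as claimed.
\end{IEEEproof}

\noindent\textbf{Converse Proof:}
Let $J=\lceil\Gamma/\nu\rceil$. Put $i_j=(j-1)\nu+1$ for $j\in[J]$ and $i_{J+1}=\Gamma+1$. Choose demands $\set{V}_j\supseteq[i_j:i_{j+1}-1]$ for $j\in[J]$, and let $\set{V}_{J+1}$ be any demand. Apply Lemma~\ref{lem:peel} to each class in the $j$-th interval, and then Lemma~\ref{lem:switch} once. This yields
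\[
\Phi_{i_j}(\set{V}_j)\geq\sum_{i=i_j}^{i_{j+1}-1}(\rho_i\LL-\xi_i)+\frac1\tau\,\Phi_{i_{j+1}}(\set{V}_{j+1}).
\]
Iterating over $j$ and using $\tau\geq1$, we get
\[
\Phi_1(\set{V}_1)\geq\Delta\LL-\sum_{i}\xi_i
=(\Delta-\epsilon f|\fam{S}|)\LL-\Gamma(2f+1).
\]
On the other hand, $g_1(z_{[N]})\leq\sum_n\HH(a_n(z_n,\W))$. Every server lies in some $\set{T}\in\fam{T}$, so each $Q_n$ is independent of $V$. It is also independent of $\W$. Hence
\[
\Phi_1(\set{V}_1)\leq\sum_n\HH(A_n\mid Q_n)\leq\DD,
\]
which proves \eqref{eq:finite}. Letting $\LL\to\infty$ and $\epsilon\to0$ gives $\CU\leq\nu\lambda/\Delta$.\hfill$\blacksquare$

\section{Achievability of Theorem~\ref{thm:main}}
\label{sec:achievability}

The servers compress class $i$ into $\rho_i$ files, using the per-class code of \cite{BF,OLR}. The user then privately retrieves all files of her desired classes. This is PIR with unequal lengths \cite{VBU,NAU}, which we solve one layer at a time. Put
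\[
d(K)=\sum_{i=1}^K\tau^{1-\lceil i/\nu\rceil}.
\]
The following subroutine is assembled in Appendix~\ref{app:pir} from the schemes of \cite{SJ18,YLK,BU,ZG}.

\begin{lemma}
\label{lem:pir}
Let $K\geq1$, and let $\LL$ be any multiple of a suitable integer depending only on $(K,\nu,\fam{T},q)$. There is a zero-error linear scheme that retrieves any $\min\{\nu,K\}$ of $K$ replicated files in $\F_q^{\LL}$, such that the law of the queries to each $\set{T}\in\fam{T}$ does not depend on the desired files. Its download cost is $d(K)\LL$ if $\nu=1$, or $K\leq2\nu$, or $\tau=1$. Otherwise it is at most $d(K)\LL/(1-1/e)$.
\end{lemma}

\noindent\textbf{PPIR-USI Scheme:}
Choose $\LL$ so that Lemma~\ref{lem:pir} applies for all $K\leq\Gamma$ and $q^{\LL}\geq f$. Regard each message as an element of $\F_{q^{\LL}}$, and fix distinct elements $\gamma_1,\ldots,\gamma_f$ of this field. For $i\in[\Gamma]$ and $r\in[\rho_i]$, every server computes the file
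\[
\X_{i,r}=\begin{cases}
\W^{(\theta_{i,r})}&\text{if }k_i+\lambda\leq\mu_i-k_i,\\[2pt]
\sum_{j=1}^{\mu_i}\gamma_j^{\,r-1}\W^{(\theta_{i,j})}&\text{otherwise},
\end{cases}
\]
where $0^0=1$. For $r\in[\rho_1]$, let $\set{K}_r=\{i:\rho_i\geq r\}$. \emph{Layer} $r$ consists of the files $\X_{i,r}$, $i\in\set{K}_r$. In each layer, the user does the following.
\begin{itemize}
\item She extends $V\cap\set{K}_r$ by a fixed rule to a subset of $\set{K}_r$ of size $\min\{\nu,|\set{K}_r|\}$.
\item She retrieves the corresponding files by Lemma~\ref{lem:pir}, with fresh randomness.
\end{itemize}

\begin{lemma}
\label{lem:scheme}
This scheme is linear, has $\epsilon=0$, satisfies \eqref{eq:privacy} and \eqref{eq:usi}, and achieves the rates in Parts~2 and~3 of Theorem~\ref{thm:main}.
\end{lemma}

\begin{IEEEproof}
All operations on the messages are $\F_q$-linear.

\noindent\textbf{Recovery:}
For $i\in V$, the user obtains all $\rho_i$ files of class $i$. If $k_i+\lambda\leq\mu_i-k_i$, these are $k_i+\lambda$ distinct messages, so at least $\lambda$ are new. Otherwise she subtracts her $k_i$ known messages. What remains is a square Vandermonde system in the other $\mu_i-k_i$ messages, and she recovers all of them.

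\noindent\textbf{Privacy:}
The queries do not use $S$, which gives \eqref{eq:usi}. Given $(V,S)$, the queries of different layers are independent, and in each layer the view of $\set{T}$ has a fixed law. So $Q_{\set{T}}$ is independent of $(V,S)$. Since $\W$ is independent of $(V,S,Q_{[N]})$ and $A_{\set{T}}$ is a function of $(Q_{\set{T}},\W)$, \eqref{eq:privacy} follows.

\noindent\textbf{Achievable Rate:}
The $\rho_i$ are nonincreasing, so $\set{K}_r=\{1,\ldots,|\set{K}_r|\}$ and
\[
\sum_{r=1}^{\rho_1}d(|\set{K}_r|)=\sum_{r=1}^{\rho_1}\ \sum_{i:\rho_i\geq r}\tau^{1-\lceil i/\nu\rceil}=\Delta.
\]
Under the assumptions of Part~2, layer $r$ costs $d(|\set{K}_r|)\LL$ for every $r$, and $\DD=\Delta\LL$. In general, $\DD\leq\Delta\LL/(1-1/e)$.
\end{IEEEproof}

\begin{remark}
\label{rem:oblivious}
The user in \cite{OLR} does not know the class sizes, and she does not need them to form these queries. She can send independent queries for every pair $(r,\set{K})$ with $r\leq\lambda+\max_ik_i$ and $\emptyset\neq\set{K}\subseteq[\Gamma]$. The servers answer only those with $\set{K}=\set{K}_r$. If the messages carry labels, as in \cite{OLR}, one server also sends the ordered list of labels of each class. This tells the decoder the $\mu_i$ and $S$, at a cost that does not grow with $\LL$.
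\end{remark}

\section{Conclusion}

The linear single-server PPIR-USI capacity of \cite{OLR} is the capacity over all schemes. It is the case $\tau=1$ of a formula that holds for every collusion pattern, as long as the protocol has one round and the queries do not depend on the side information set. For $\tau>1$, two problems remain open: the exact capacity for $1<\nu<\Gamma/2$, and the exact capacity with identifiable side information and finite classes.

\appendices

\section{Proof of Lemma~\ref{lem:gen}}
\label{app:gen}

The following claim and the averaging argument behind it are due to Liu and Tuninetti \cite{LT}.

\begin{claim}
\label{clm:LT}
Let $\set{Y}_g$, $g\in\set{I}$, be subsets of a finite set $\set{O}$, where $\set{I}$ is finite and $|\set{I}|>|\set{O}|$. Then some nonempty $\set{P}\subseteq\set{I}$ satisfies $|\bigcap_{g\in\set{P}}\set{Y}_g|=|\set{P}|-1$.
\end{claim}

\begin{IEEEproof}
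We use induction on $|\set{O}|$. If some $\set{Y}_g$ is empty, take $\set{P}=\{g\}$. This covers $\set{O}=\emptyset$. Otherwise, let $c_x$ be the number of indices $g$ with $x\in\set{Y}_g$. There are $g$ and $x\in\set{Y}_g$ with $c_x>|\set{Y}_g|$, for if not,
\[
|\set{I}|=\sum_g\sum_{x\in\set{Y}_g}\frac1{|\set{Y}_g|}\leq\sum_g\sum_{x\in\set{Y}_g}\frac1{c_x}\leq|\set{O}|.
\]
Fix such $g$ and $x$. Consider the sets $(\set{Y}_h\cap\set{Y}_g)\setminus\{x\}$ for the $c_x-1\geq|\set{Y}_g|$ indices $h\neq g$ with $x\in\set{Y}_h$. They lie in a ground set of size $|\set{Y}_g|-1<|\set{O}|$. By induction, for some nonempty set $\set{P}'$ of these indices, their intersection has $|\set{P}'|-1$ elements. For $\set{P}=\set{P}'\cup\{g\}$, the set $\bigcap_{h\in\set{P}}\set{Y}_h$ consists of those elements and $x$. Its size is $|\set{P}|-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gen}]
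Intersections of closed sets are closed. A closed set with at least $k$ elements contains some $\set{U}\cup\set{D}(\set{U})$, so no closed set has size in $[k:k+\lambda-1]$.

Call a set \emph{generating} if $\set{M}$ is the only closed set containing it. The set $\set{M}$ is generating, and so is every superset of a generating set. It thus suffices to show that an inclusion-minimal generating set $\set{G}$ has $|\set{G}|\leq\max\{k,\mu-k-\lambda\}$.

Suppose not. Then $|\set{G}|\geq k+1$ and $|\set{M}\setminus\set{G}|\leq k+\lambda-1$. Choose $\set{I}\subseteq\set{G}$ with $|\set{I}|=k+1$. Partition $\set{M}\setminus\set{G}$ into $\set{O}$ and $\set{O}'$ with $|\set{O}|\leq k$ and $|\set{O}'|\leq\lambda-1$.

By minimality, for each $g\in\set{G}$ there is a closed set $\set{F}_g\neq\set{M}$ containing $\set{G}\setminus\{g\}$. Since $\set{G}$ is generating, $g\notin\set{F}_g$. Let $\set{F}^*=\bigcap_{g\in\set{G}\setminus\set{I}}\set{F}_g$, where the empty intersection is $\set{M}$. Apply Claim~\ref{clm:LT} to the sets $\set{Y}_g=\set{F}_g\cap\set{F}^*\cap\set{O}$, $g\in\set{I}$, and let $\set{P}$ be the resulting set. The closed set $\set{F}=\set{F}^*\cap\bigcap_{g\in\set{P}}\set{F}_g$ satisfies
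\begin{gather*}
|\set{F}\cap\set{G}|=|\set{I}\setminus\set{P}|=k+1-|\set{P}|,\\
|\set{F}\cap\set{O}|=|\set{P}|-1,\qquad|\set{F}\cap\set{O}'|\leq\lambda-1.
\end{gather*}
Hence $k\leq|\set{F}|\leq k+\lambda-1$, a contradiction.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:pir}}
\label{app:pir}

We use the following published result, here and in Appendix~\ref{app:fsi}.

\begin{theorem}[{\cite{SJ18} for $M=0$; \cite{CWJ} in general}]
\label{thm:known}
Let $1\leq T'\leq N'$ and $0\leq M<K$. Let $N'$ servers each store the same $K$ files of $(N')^K$ symbols from a sufficiently large finite field. There is a zero-error linear scheme by which a user who holds any $M$ files retrieves any other file, with a download of $\sum_{t=0}^{K-M-1}(T'/N')^t$ file lengths. The law of the queries to any $T'$ servers depends neither on the desired file nor on the known files.
\end{theorem}

Large fields are obtained by grouping symbols of $\F_q$ into symbols of an extension field $\F$. Longer files are split into blocks.

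We first pass from $\fam{T}$ to threshold collusion, using the weighting of the servers from \cite{YLK}. By linear programming duality applied to \eqref{eq:tau}, there are rational $y_n\geq0$ with $\sum_ny_n=\tau$ and $\sum_{n\in\set{T}}y_n\leq1$ for all $\set{T}\in\fam{T}$. Let $T'$ be a common denominator, and let server $n$ simulate $T'y_n$ \emph{virtual servers}. There are $N'=\tau T'$ virtual servers, and each $\set{T}\in\fam{T}$ controls at most $T'$ of them. So Theorem~\ref{thm:known} gives a scheme for $\fam{T}$ with cost $\psi(K-M)\LL$.

\emph{Case 1: $\tau=1$ or $K\leq\nu$.} Here $d(K)=K$, and the user downloads all files from one server. From now on, $\tau>1$ and $K>\nu$.

\emph{Case 2: $\nu=1$.} Here $d(K)=\psi(K)$, and we use Theorem~\ref{thm:known} with $M=0$.

\emph{Case 3: $K\leq2\nu$.} Here $d(K)=\nu+(K-\nu)/\tau$. We use the two-phase construction of \cite{BU,ZG}. Let the files be $\bm{x}_1,\ldots,\bm{x}_K\in\F^{s}$ with $s=(N')^2$, and put $u=N'T'$. Fix an $s\times u$ matrix $\mathsf{P}$ in which any $u$ rows are independent, and a $\nu\times K$ matrix $\mathsf{G}$ in which any $\nu$ columns are independent.

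The user draws independent uniform invertible $s\times s$ matrices $\mathsf{R}_i$, and lets $\mathsf{R}_i'$ be the first $u$ rows of $\mathsf{R}_i$. She sets $\mathsf{E}_i=\mathsf{R}_i$ for desired files and $\mathsf{E}_i=\mathsf{P}\mathsf{R}_i'$ for the others. The $s$ row positions are split in a fixed way, with $N'$ per virtual server, of which $T'$ are marked. Each virtual server receives its rows of all the $\mathsf{E}_i$. For each of its positions $t$, it forms $\bm{c}_t=((\mathsf{E}_i\bm{x}_i)_t)_{i\in[K]}$. It returns $\bm{c}_t$ if $t$ is marked, and $\mathsf{G}\bm{c}_t$ otherwise.

For each undesired file, the $u$ marked positions determine $\mathsf{R}_i'\bm{x}_i$ and hence $\mathsf{E}_i\bm{x}_i$. Each $\mathsf{G}\bm{c}_t$ then determines the $\nu$ remaining entries of $\bm{c}_t$. So the user learns $\mathsf{R}_i\bm{x}_i$, and thus $\bm{x}_i$, for each desired file. Any $T'$ virtual servers see $u$ rows of each $\mathsf{E}_i$. Whatever the demand, these form $K$ independent uniform $u\times s$ matrices of rank $u$. The download is $Ku+\nu(s-u)=d(K)s$ symbols.

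\emph{Case 4: all other parameters.} Put $\sigma=1/\tau$. The user either downloads all files or runs the single-file scheme $\nu$ times independently, whichever is cheaper. This costs at most $\min\{K,\nu/(1-\sigma)\}\LL$. Write $K=m\nu+r$ with $0\leq r<\nu$. Using $1-y\leq e^{-y}$ and then $1-e^{-y}\geq(1-1/e)\min\{y,1\}$ for $y\geq0$, we find
\begin{align*}
d(K)&=\frac{\nu}{1-\sigma}\Bigl(1-\sigma^m\Bigl(1-\frac{(1-\sigma)r}{\nu}\Bigr)\Bigr)\\
&\geq\frac{\nu}{1-\sigma}\bigl(1-e^{-(1-\sigma)K/\nu}\bigr)\\
&\geq(1-1/e)\min\{K,\nu/(1-\sigma)\}.
\end{align*}
This completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fsi}}
\label{app:fsi}

Write $v$ for the desired class.

\emph{Upper bound in \eqref{eq:fsi}.} Take a PPIR-FSI protocol and condition on $S=\set{S}$ for one fixed $\set{S}$. By \eqref{eq:privacy}, this does not change $\DD$. By averaging, there is a value of $\W^{\set{S}}$ for which the error probabilities of the $\Gamma$ demands sum to at most $\Gamma\epsilon$. Hardwire this value into the servers and the decoder. The result is a protocol for the classes $\set{M}_i\setminus\set{S}$ with no side information. It satisfies \eqref{eq:privacy}, and \eqref{eq:usi} is vacuous. For this instance all numbers \eqref{eq:rho} equal $1$, so \eqref{eq:finite} gives $\CF\leq1/\psi(\Gamma)$.

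\emph{Lower bound in \eqref{eq:fsi}.} Form a public pool of messages. A class with $k_i+1\leq\mu_i-k_i$ contributes its first $k_i+1$ messages, and the user treats none of them as known. Any other class contributes all $\mu_i$ messages, and the user treats her $k_i$ messages from it as known. The pool size $K$ and the number $M$ of messages treated as known do not depend on $S$, and $K-M=\rho$. The pool contains a message of $\set{M}_v\setminus S$, and the user can name it because she knows $S$. She retrieves it by Theorem~\ref{thm:known}, with virtual servers, at cost $\psi(\rho)\LL$.

\emph{Comparison with $\CU$.} We always have $\CF\geq\CU=1/\Delta$. If $\tau=1$, the two problems coincide. If $\rho_1=1$, then $\Delta=\psi(\Gamma)$, and \eqref{eq:fsi} gives equality. Now let $\tau>1$ and $\rho_1\geq2$. Write $\Delta$ as a nonincreasing sum of $\rho$ terms, in which $\tau^{1-i}$ occurs $\rho_i\geq1$ times. The $t$-th term is at least $\tau^{1-t}$, and the second term is $1>\tau^{-1}$. So $\Delta>\psi(\rho)$, and $\CF>\CU$.

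\emph{Proof of \eqref{eq:fsi2}.} If $\delta=0$, then $\rho=\Gamma$ and \eqref{eq:fsi} suffices. Otherwise $0<\delta<1$, and we put
\[
\pi=\frac{\delta N}{N-1+\delta}.
\]
Then $0<\pi<1$, $\pi\leq2\delta$, and $1-\pi=(1-\delta)(1-\pi/N)$. Let $U$ be the uniform distribution on tuples $\beta\in\set{M}_1\times\cdots\times\set{M}_\Gamma$. Given $(v,\set{S})$, let $P_0$ be $U$ conditioned on $\beta_v\notin\set{S}$. Since $P_0\leq U/(1-\delta)$, the equation
\begin{equation}
(1-\pi)P_0+\pi(1-1/N)P_1=(1-\pi/N)U
\label{eq:mix}
\end{equation}
defines a probability distribution $P_1$.

The user prepares queries for file $v$ out of $\Gamma$ by Lemma~\ref{lem:pir}, independently of all other choices. An \emph{ordinary request} to server $n$ consists of a tuple $\beta$ and the $n$-th of these queries. The server answers it on the files $\W^{(\beta_1)},\ldots,\W^{(\beta_\Gamma)}$. A \emph{full request} is a fixed symbol, and the server answers it with all $\rho$ files $\X_{i,r}$ of Section~\ref{sec:achievability}.
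\begin{itemize}
\item With probability $1-\pi$, the user draws $\beta\sim P_0$ and sends ordinary requests to all servers. She obtains the new message $\W^{(\beta_v)}$.
\item With probability $\pi$, she draws $\beta\sim P_1$, sends a full request to one uniformly chosen server, and sends ordinary requests to the others. The full answer yields a new message of class $v$, as in Lemma~\ref{lem:scheme}.
\end{itemize}
A given server receives a full request with probability $\pi/N$. Otherwise, by \eqref{eq:mix}, it receives a uniform $\beta$ and an independent query whose law does not depend on $v$. Its view is therefore independent of $(V,S)$. The download cost is at most $(\psi(\Gamma)+\pi\rho)\LL$, which gives \eqref{eq:fsi2}.\hfill$\blacksquare$

\end{document}
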